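# Elimination of the Linear Background by the BFGS Method on Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the unmodified BFGS method with arbitrary Wolfe steps, in exact arithmetic. The objective is a strongly convex function of $n$ variables with a Lipschitz gradient, whose condition number becomes $\kappa$ after an unknown linear change of variables. Known global estimates include a learning period that grows linearly when the initial matrix overestimates the curvature and logarithmically when it underestimates it. We prove that overestimation costs only a logarithm and that the cost of underestimation is bounded. In particular, for every sufficiently large initial inverse matrix, relative accuracy $\varepsilon$ is reached in $O(n\ln 2\kappa+\kappa\ln(1/\varepsilon))$ iterations, however ill-conditioned the change of variables is. If the Hessian is also Lipschitz at the minimizer and the unit step is tried first, we obtain a global superlinear estimate with the same dependence on the initial matrix. An example shows that, for fixed $\kappa$, neither the term of order $n$ nor the logarithmic cost of overestimation can be removed from the first estimate.

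**Keywords:** quasi-Newton method; BFGS; convergence rate; linear background; initial metric matrix

**MSC:** 90C53

## 1. Introduction

Quasi-Newton methods are a standard tool for the unconstrained minimization of ill-conditioned smooth functions, and the Broyden–Fletcher–Goldfarb–Shanno (BFGS) method is the most widely used of them [1]. With an exact one-dimensional descent, it minimizes a strictly convex quadratic in at most $n$ iterations, whatever the condition number. This property is lost when the function is not quadratic or the descent is inexact.

Krutikov, Tovbis, Stanimirović, Kazakovtsev and Karabašević [2] interpret the matrix update as a learning process. They argue qualitatively that a large initial inverse matrix helps the method to enter unexplored subspaces, and they support this with experiments on problems with condition numbers up to $10^{18}$. They close by proposing to study minimization under a *linear background*. This is the part of the ill-conditioning that a linear change of variables would remove. In this paper, we estimate how long BFGS needs to eliminate it.

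Suppose that the curvature of $f$ lies between $P/\kappa$ and $P$ for an unknown matrix $P\succ0$. Let $B_0$ be the initial approximation of the Hessian, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $P^{-1}B_0$. The global theory of BFGS rests on the trace and determinant argument of Powell [3], which Byrd and Nocedal [4] expressed through the function

$$\Psi=\sum_{i=1}^n(\lambda_i-1-\ln\lambda_i).$$

It was shown in [5] that the rate of the method is eventually governed by the condition number in the best coordinates. Explicit global estimates were obtained in [6–9]. For Wolfe steps, the result of Jin, Jiang and Mokhtari [6], applied in the metric $P$, gives $O(\Psi+\kappa\ln(1/\varepsilon))$ iterations. For every choice of $B_0$, this quantity is unbounded over all backgrounds, even over those with $P\succeq B_0$.

A logarithmic cost of overestimation is known in special situations with unit steps. Powell [10] found it for quadratics in two variables. Rodomanov and Nesterov [11] proved it for quadratics in any dimension and in a small neighborhood of a minimizer.

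Our main result (Theorem 1) is that, from any starting point and with any Wolfe steps,

$$O\Big(\kappa\ln\frac1\varepsilon+\kappa\sum_{i=1}^n\ln\Big(1+\frac{\lambda_i}{\kappa}\Big)+n\ln2\kappa\Big) \tag{1}$$

iterations suffice. The constant depends only on the Wolfe parameters, and second derivatives need not exist. The middle term never exceeds $\sum_i\lambda_i$. Hence, if $B_0\preceq P$, neither the background nor the initial matrix appears in the estimate. This is a counterpart of $n$-step termination for non-quadratic functions and inexact descent.

The same mechanism controls the start of superlinear convergence. Let $\mu$ and $L$ be the Euclidean constants of strong convexity and smoothness, and let $\kappa_E=L/\mu$. For $B_0=LI$, the superlinear estimates of [6,7] take effect only after order $n\kappa_E$ iterations. For $B_0=\mu I$, the starting moment in [6] is of order $n\ln\kappa_E+\kappa_E$, multiplied by a power of the initial error. Rodomanov [8] obtains $\tilde O(n\kappa_E+\kappa_E^2)$, and $\tilde O(n+\kappa_E^2)$ with restarts. Kumada, Marumo and Takeda [12] reach $\tilde O(n+\kappa_E)$, with a faster final rate, by a modified method that uses Hessian–vector products.

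When the Hessian is Lipschitz at the minimizer and the unit step is tried first, Theorem 2 gives the starting moment $\tilde O(n+\kappa_E)$ for the classical method and every $B_0\preceq LI$. For $B_0\preceq P$, it gives $\tilde O(n+\kappa)$.

The proofs use two devices. For large eigenvalues, we measure progress by a Moreau envelope [13] in the current BFGS metric. For small eigenvalues, we truncate the determinant, and we show that any step for which the truncation matters is compensated by the next step.

Section 2 fixes the setting. Sections 3 and 4 treat overestimated and underestimated curvature. Sections 5 and 6 prove the linear and superlinear estimates. Section 7 gives lower bounds, and Section 8 concludes.

## 2. The BFGS Method in the Presence of a Linear Background

Consider the problem $f(x)\to\min$, $x\in\mathbb R^n$. We write $\|z\|_B^2=\langle z,Bz\rangle$ for $B\succeq0$.

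**Assumption 1.** *The function $f$ is differentiable, and there are $P\succ0$ and $\kappa\ge1$ such that*

$$\kappa^{-1}\|x-z\|_P^2\le\langle\nabla f(x)-\nabla f(z),x-z\rangle\le\|x-z\|_P^2\qquad\text{for all }x,z.$$

The method uses neither $P$ nor $\kappa$, so our estimates hold for all admissible pairs at once. Let $x^*$ be the minimizer, $g_k=\nabla f(x_k)$ and $\Delta_k=f(x_k)-f(x^*)$. Given $x_0$ and $B_0\succ0$, the iteration is

$$d_k=B_k^{-1}g_k,\quad q_k=\langle g_k,d_k\rangle,\quad s_k=-\alpha_kd_k,\quad x_{k+1}=x_k+s_k,\quad y_k=g_{k+1}-g_k,$$

$$B_k^\circ=B_k-\frac{g_kg_k^T}{q_k},\qquad B_{k+1}=B_k^\circ+\frac{y_ky_k^T}{\langle s_k,y_k\rangle}. \tag{2}$$

This is the usual BFGS formula, split into two parts. Note that $B_k^\circ\succeq0$ and $B_k^\circ s_k=0$. The step $\alpha_k>0$ satisfies the Wolfe conditions

$$f(x_k)-f(x_{k+1})\ge c_1\alpha_kq_k,\qquad\langle s_k,y_k\rangle\ge(1-c_2)\alpha_kq_k, \tag{3}$$

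where $0<c_1\le1/2$ and $0\le c_2<1$. All matrices $B_k$ are positive definite. If a gradient vanishes, the method stops and all later errors are zero, so in the proofs we assume that this does not happen.

The process (2), (3) is invariant under the substitution $x\to Vx$, $B\to V^{-T}BV^{-1}$. **In Sections 3 and 4 and in the proof of Theorem 1, we take $P=I$.** Then the following standard inequalities hold ([14], Section 2.1):

$$\frac{\|h\|^2}{2\kappa}\le f(x+h)-f(x)-\langle\nabla f(x),h\rangle\le\frac{\|h\|^2}2,\qquad \langle s_k,y_k\rangle\ge\max\Big\{\|y_k\|^2,\frac{\|s_k\|^2}{\kappa}\Big\}. \tag{4}$$

When considering one iteration, we omit its index and mark the next iteration by $+$. For a function $h$ on $(0,\infty)$, put

$$\mathbb E[h(\lambda)]=\langle g,B^{-1}h(B)g\rangle/q .$$

This is an average with respect to a probability distribution on the eigenvalues of $B$. Also put

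$$\theta(t)=\mathbb E\Big[\frac t{\lambda+t}\Big]=1-\frac{\langle g,(B+tI)^{-1}g\rangle}{q}\in(0,1),\qquad\omega(z)=\frac{\langle y,z\rangle}{\langle y,d\rangle}.$$

The following lemma holds in any coordinates.

**Lemma 1.** *For all $t>0$ and $z\in\mathbb R^n$,*

$$B^\circ+tI\succeq\theta(t)(B+tI), \tag{5}$$

$$\frac{\det(B_++tI)}{\det(B+tI)}=\theta(t)\Big(1+\frac{\langle y,(B^\circ+tI)^{-1}y\rangle}{\langle s,y\rangle}\Big), \tag{6}$$

$$\big(\langle g,z\rangle-\omega(z)q\big)^2\le q_+\|z\|_{B^\circ}^2. \tag{7}$$

**Proof of Lemma 1.** The matrix $(B+tI)^{-1/2}(B^\circ+tI)(B+tI)^{-1/2}$ has eigenvalues $1,\dots,1,\theta(t)$. This gives (5). Together with the determinant formula for a rank-one correction, it also gives (6).

The vector $p=z-\omega(z)d$ is orthogonal to $y$. Hence $\langle g_+,p\rangle=\langle g,z\rangle-\omega(z)q$, and $\|p\|_{B_+}=\|p\|_{B^\circ}=\|z\|_{B^\circ}$ because $B^\circ d=0$. The Cauchy–Schwarz inequality gives (7). □

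We fix two truncation levels,

$$\Lambda=\frac{6\kappa}{c_1(1-c_2)}\ge12\kappa,\qquad\eta=\Lambda^{-4}. \tag{8}$$

## 3. Learning of Overestimated Curvature

We replace the trace of $B$ by $\Lambda D$, where

$$D=\ln\det(I+B/\Lambda)\ge0 .$$

Put $\Theta=\theta(\Lambda)$ and $\tau=\Lambda(1-\Theta)\in(0,\Lambda)$, so that $\tau q=\langle g,(I+B/\Lambda)^{-1}g\rangle$. By (4) and (6),

$$D_+\le D+\ln\Theta+1/\Lambda. \tag{9}$$

Since $\tau\le-\Lambda\ln\Theta$, summation gives

$$\sum_{j<k}\tau_j\le\Lambda D_0+k,\qquad D_k\le D_0+k/\Lambda. \tag{10}$$

While $B$ has very large eigenvalues, the method hardly moves in the corresponding directions, and $\Delta_k$ may stagnate. We therefore measure only the decrease that is accessible in the current metric:

$$G(x,B)=f(x)-\min_z\Big\{f(z)+\frac{\|z-x\|_B^2}{2\kappa\Lambda}\Big\},\qquad B\succeq0.$$

This function is nonincreasing in $B$, and $G(x,0)=f(x)-f(x^*)$. Write $G_k=G(x_k,B_k)$.

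**Lemma 2.** *Let $B,\tilde B\succeq0$, $0<\vartheta\le1$ and $\tilde B+\Lambda I\succeq\vartheta(B+\Lambda I)$. Then $G(x,\tilde B)\le G(x,B)/\vartheta$.*

**Proof of Lemma 2.** The function $F(h)=f(x+h)-f(x)-\|h\|^2/(2\kappa)$ is convex, $F(0)=0$, and

$$G(x,B)=\max_h\Big\{-F(h)-\frac{\|h\|^2_{B+\Lambda I}}{2\kappa\Lambda}\Big\}.$$

Since $F(\vartheta h)\le\vartheta F(h)$, for every $h$ we have

$$\vartheta\Big(-F(h)-\frac{\|h\|^2_{\tilde B+\Lambda I}}{2\kappa\Lambda}\Big)\le-F(\vartheta h)-\frac{\|\vartheta h\|^2_{B+\Lambda I}}{2\kappa\Lambda}\le G(x,B).$$

Maximizing over $h$ proves the lemma. □

**Lemma 3.** *At every iteration,*

$$\frac{\tau q}2\le G\le\frac{\kappa\tau q}2,\qquad G\le\Delta\le e^DG,\qquad G_+\le\frac G\Theta-c_1\alpha q. \tag{11}$$

*Consequently, the quantity $Z=e^DG$ satisfies*

$$Z_+\le Z\exp\Big(\frac1\Lambda-\frac{2c_1}{\kappa}\cdot\frac{\alpha\Theta}{\tau}\Big). \tag{12}$$

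**Proof of Lemma 3.** Inserting the two quadratic bounds (4) into the definition of $G$ gives

$$\tfrac12\langle g,(I+B/(\kappa\Lambda))^{-1}g\rangle\le G\le\tfrac\kappa2\langle g,(I+B/\Lambda)^{-1}g\rangle.$$

This implies the first part of (11). The inequality $G\le\Delta$ follows from monotonicity in $B$. The largest eigenvalue of $I+B/\Lambda$ is at most $e^D$, so Lemma 2 with $\tilde B=0$ and $\vartheta=e^{-D}$ gives $\Delta\le e^DG$.

Since $B^\circ s=0$, we have $\|z-x_+\|_{B^\circ}=\|z-x\|_{B^\circ}$ for every $z$. Thus the minima in $G(x_+,B^\circ)$ and $G(x,B^\circ)$ coincide, and

$$G_+\le G(x_+,B^\circ)=G(x,B^\circ)-\big(f(x)-f(x_+)\big).$$

Now (5), Lemma 2 and (3) give the last part of (11). Using $G\le\kappa\tau q/2$, we obtain

$$G_+\le\frac G\Theta\Big(1-\frac{2c_1\alpha\Theta}{\kappa\tau}\Big).$$

Combining this with (9) proves (12). □

When the method enters a new subspace, $G$ can increase by a large factor. Lemma 3 shows that the decrease of the determinant pays for this increase.

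## 4. Learning of Underestimated Curvature

To use (12), we need the steps $\alpha_k$ to be large on average. The classical argument derives this from the growth of $\det B_k$, which introduces the term $-\ln\det B_0$. We use $\det(B_k+\eta I)$ instead. Put

$$\Gamma=\frac{\det(B_++\eta I)}{\Theta\det(B+\eta I)},\qquad\Omega=\ln\frac{\det(B+\Lambda I)}{\det(B+\eta I)}.$$

For every $B\succ0$, we have $0\le\Omega\le n\ln(\Lambda/\eta)=5n\ln\Lambda$. By (9), $\ln\Gamma\le\Omega-\Omega_++1/\Lambda$. Therefore

$$\sum_{j<k}\ln\Gamma_j\le5n\ln\Lambda+k/\Lambda, \tag{13}$$

whatever the initial matrix. A short step need not increase the truncated determinant, but the following alternative holds.

**Lemma 4.** *At every iteration,*

$$\Gamma\ge\frac1{\kappa(\tau+\eta)}, \tag{14}$$

*and at least one of the following inequalities holds:*

$$\text{(a)}\quad\alpha\Theta\ge\frac{1-c_2}{4\Gamma},\qquad\qquad\text{(b)}\quad\Gamma\,\Gamma_+\ge e^4 .$$

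**Proof of Lemma 4.** Write $\theta=\theta(\eta)$. By (6) and the Cauchy–Schwarz inequality, every $z\ne0$ satisfies

$$\Gamma\ge\frac\theta\Theta\cdot\frac{\langle y,z\rangle^2}{\langle s,y\rangle\,\|z\|^2_{B^\circ+\eta I}}. \tag{15}$$

Taking $z=s$ and using (4), we get

$$\Gamma\ge\frac{\theta}{\kappa\eta\Theta}. \tag{16}$$

In terms of $a=\Lambda/(\lambda+\Lambda)$, we have $\eta/(\lambda+\eta)=\eta a/(\Lambda(1-a)+\eta a)$. This is a convex function of $a\in[0,1]$, and $\mathbb E[a]=\Theta$. Jensen's inequality gives $\theta\ge\eta\Theta/(\tau+\eta\Theta)$. Hence $\Gamma\ge1/(\kappa(\tau+\eta\Theta))$, which proves (14). Since $\tau+\eta\Theta\le\Lambda$, it also proves

$$\Gamma\ge\frac1{\kappa\Lambda}. \tag{17}$$

Now take $z=(B+\eta I)^{-1}g$, for which

$$\langle g,z\rangle=q(1-\theta),\qquad\|z\|^2_{B^\circ+\eta I}=\langle g,z\rangle-\frac{\langle g,z\rangle^2}q\le q\theta. \tag{18}$$

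*Case 1: $\omega(z)\ge1/2$.* Since $\langle y,d\rangle=-\langle s,y\rangle/\alpha$, relations (15), (18) and (3) give

$$\Gamma\Theta\ge\omega(z)^2\,\frac{\langle s,y\rangle}{\alpha^2q}\ge\frac{1-c_2}{4\alpha}.$$

This is (a).

*Case 2: $\theta>1/4$.* Apply (16) to the current iteration and (17) to the next. Then $\Gamma\Gamma_+\ge1/(4\kappa^2\Lambda\eta)\ge12^3/4$, so (b) holds.

*Case 3: $\omega(z)<1/2$ and $\theta\le1/4$.* Here $\langle g,z\rangle-\omega(z)q\ge q/4$, so (7) and (18) give $q_+\ge q/(16\theta)$. On the other hand, (11) gives

$$\tau_+q_+\le2G_+\le2G/\Theta\le\kappa\tau q/\Theta .$$

By (16) and $\tau<\Lambda$, it follows that

$$\tau_+\le16\kappa\tau\theta/\Theta\le16\kappa^2\Lambda\eta\,\Gamma .$$

Also $\eta\le\kappa\Lambda\eta\,\Gamma$ by (17). Applying (14) to the next iteration, we obtain

$$\Gamma\Gamma_+\ge\frac1{17\kappa^3\Lambda\eta}=\frac{(\Lambda/\kappa)^3}{17}\ge\frac{12^3}{17}>e^4 .$$

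Thus (b) holds. □

## 5. Global Convergence Rate

**Theorem 1.** *Let Assumption 1 hold, and let $\Lambda$ be given by (8). For every $x_0$, every $B_0\succ0$ and all steps satisfying (3), the BFGS iterates satisfy*

$$\Delta_k\le\Delta_0\exp\Big(-\frac{k-K_0}{\Lambda}\Big),\qquad K_0=18\,n\ln\Lambda+4\Lambda\ln\det\Big(I+\frac{P^{-1}B_0}\Lambda\Big). \tag{19}$$

**Proof of Theorem 1.** Put

$$r_j=\frac{4\alpha_j\Theta_j}{(1-c_2)\tau_j}>0,\qquad\xi_j=2-\ln\Gamma_j-\tau_j .$$

We partition the indices $0,\dots,k-1$ into blocks, from left to right. Let $j$ be the first index not yet assigned.

If (a) holds at $j$, we form the block $\{j\}$. The inequalities $1/u\ge1-\ln u$ and $\ln u\le u-1$ give

$$r_j\ge\frac1{\Gamma_j\tau_j}\ge1-\ln\Gamma_j-\ln\tau_j\ge\xi_j.$$

If (a) fails and $j<k-1$, we form the block $\{j,j+1\}$. By (b), $\xi_j+\xi_{j+1}\le0\le r_j+r_{j+1}$.

If (a) fails and $j=k-1$, this last index is left over. By (14),

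$$\xi_j\le2+\ln\kappa+\ln(\tau_j+\eta)-\tau_j\le2+\ln\kappa\le\ln\Lambda.$$

Summing these inequalities and using (10) and (13), we find

$$\sum_{j<k}r_j\ge\sum_{j<k}\xi_j-\ln\Lambda\ge\Big(1-\frac1\Lambda\Big)k-6n\ln\Lambda-\Lambda D_0 .$$

By (8), the exponent in (12) equals $(1-3r_j)/\Lambda$. Since $\Lambda\ge12$,

$$\ln\frac{Z_k}{Z_0}\le-\frac k\Lambda+\frac{18\,n\ln\Lambda}\Lambda+3D_0 .$$

Finally, $\Delta_k\le Z_k$ and $Z_0\le e^{D_0}\Delta_0$ by (11). In the original coordinates, $D_0=\ln\det(I+P^{-1}B_0/\Lambda)$. This proves (19), and hence (1). □

**Corollary 1.** *In the setting of Theorem 1, let $B_0\preceq P$. Then $\Delta_k\le\varepsilon\Delta_0$ for all*

$$k\ge20\,n\ln\Lambda+\Lambda\ln(1/\varepsilon).$$

*This applies, in particular, to $B_0^{-1}=\sigma I$ for every $\sigma\ge1/\mu$, where $\mu$ is the Euclidean strong convexity constant.*

**Proof of Corollary 1.** We have $4\Lambda D_0\le4\operatorname{tr}(P^{-1}B_0)\le4n\le2n\ln\Lambda$. Assumption 1 implies $\mu I\preceq P$. □

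These results have the following consequences.

1. For $B_0^{-1}=\sigma I$, the estimate (19) improves as $\sigma$ grows, and an excessively large $\sigma$ carries no penalty. Under Assumption 1 and in exact arithmetic, this justifies the normalization recommended in Section 7 of [2].

2. The gain for a small initial inverse matrix can be large. Take $P=\operatorname{diag}(1^6,\dots,n^6)$, the background of the first test function in [2], and $B_0=n^6I$. Then $\Psi$ is of order $n^6$, whereas $D_0\le\sum_i\ln(2(n/i)^6)\le7n$.

3. Exact one-dimensional descent is covered. It satisfies (3) with $c_2=0$ and $c_1=1/(2\kappa)$, because $\langle s,y\rangle=\alpha q$ and $f(x)-f(x_+)\ge\|s\|_P^2/(2\kappa)\ge\langle s,y\rangle/(2\kappa)$. In this case $\Lambda=12\kappa^2$.

The background need not reappear in the cost of the one-dimensional search. Let $c_1<c_2$, $\phi(\alpha)=f(x-\alpha d)$ and $\ell=\|d\|_P^2$. By convexity, every $\alpha$ with $-c_2q\le\phi'(\alpha)\le-c_1q$ satisfies (3). These points form a subinterval of $[0,\kappa q/\ell]$ of length at least $(c_2-c_1)q/\ell$. The secant step $q/(\phi'(1)-\phi'(0))$ lies in $[q/\ell,\kappa q/\ell]$. Doubling from this step and then bisecting therefore finds a Wolfe step with $O(\ln(2\kappa/(c_2-c_1)))$ gradient evaluations, without knowledge of $P$ or $\kappa$.

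## 6. Superlinear Convergence Rate

**Assumption 2.** *The function $f$ is twice continuously differentiable, and with $A=\nabla^2f(x^*)$,*

$$\|A^{-1/2}\nabla^2f(x)A^{-1/2}-I\|\le M\|x-x^*\|_A\qquad\text{for all }x.$$

*Moreover, $c_1<1/2$, $c_2>0$, and $\alpha_k=1$ whenever the unit step satisfies (3).*

The constant $M$, like $\kappa$, is unchanged by linear changes of variables. In this section, $C$ and the constants in $O(\cdot)$ depend only on $c_1$ and $c_2$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For every $x_0$, every $B_0\succ0$ and all $k\ge1$, the process (2), (3) satisfies*

$$\Delta_k\le\Big(\frac{CK}{k}\Big)^k\Delta_0,\qquad K=n\ln2\kappa+\kappa\ln\det\Big(I+\frac{P^{-1}B_0}{\kappa}\Big)+\kappa\ln(2+M^2\Delta_0). \tag{20}$$

**Proof of Theorem 2.** We now use coordinates in which $A=I$. All quantities from Section 2 refer to these coordinates.

*Step 1: the local region.* Put $\bar\delta=\min\{1-2c_1,c_2\}/5$, $\delta_j=M\sqrt{3\Delta_j}$ and

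$$k_1=\big\lceil K_0+\Lambda\ln(1+3M^2\Delta_0/\bar\delta^2)\big\rceil\le CK .$$

By Theorem 1, $\delta_j\le\bar\delta e^{-(j-k_1)/(2\Lambda)}$ for $j\ge k_1$. Since $A\succeq P/\kappa$, the second inequality in (10) bounds $\ln\det(I+B_{k_1})$ by $n\ln(\kappa\Lambda)+D_0+k_1/\Lambda$, with $D_0$ as in Theorem 1. Thus

$$\sum_{j\ge k_1}\delta_j\le CK,\qquad\ln\det(I+B_{k_1})\le CK. \tag{21}$$

Consider an iteration $j\ge k_1$, and let $R=\sqrt{3\Delta}$. On the sphere $\|z-x^*\|=R$, we have $f(z)-f(x^*)\ge R^2/2-MR^3/6>\Delta$. By convexity, the segment $[x,x_+]$ lies inside this sphere, where $\|\nabla^2f-I\|\le\delta$. Hence $\|y-s\|\le\delta\|s\|$.

Put $u=d/\|d\|$, $\beta=q/\|d\|^2$ and $\gamma=\alpha/\beta$. Then

$$1/\beta=\mathbb E[1/\lambda],\qquad\langle g,u\rangle^2=q\beta,\qquad s=-\gamma\langle g,u\rangle u .$$

The inequality $f(x_+)\le f(x)$ gives $\gamma\le2/(1-\delta)\le3$.

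Suppose that $|1/\beta-1|\le\bar\delta$. Then $\|d\|\le\|g\|/\beta\le2R$, so $\|\nabla^2f-I\|\le3\delta$ on $[x,x-d]$. The second derivative of $t\mapsto f(x-td)$ on $[0,1]$ therefore lies in $[(1-5\bar\delta)q,(1+5\bar\delta)q]$, and the unit step satisfies (3). Hence

$$|1/\beta-1|\le\bar\delta\quad\Longrightarrow\quad\gamma=1/\beta. \tag{22}$$

*Step 2: the total learning error.* Put $w=(\lambda-1)/(\lambda+1)$, $\bar w=\mathbb E[w]$ and $v=\mathbb E[w^2]\le1$. Consider

$$V=2\ln\det\frac{B+3I}4-\ln\det\frac{B+I}2 .$$

The identity $(\lambda+3)^2-8(\lambda+1)=(\lambda-1)^2$ shows that $V\ge0$. Also $V\le n+\ln\det(I+B)$.

Since $B^\circ s=0$ and $\|y-s\|\le\delta\|s\|$, the ratio (6) equals $\mathbb E[(1+t)/(\lambda+t)]\,e^{O(\delta)}$ for $t=1$ and $t=3$. By the Cauchy–Schwarz inequality,

$$\mathbb E\Big[\frac4{\lambda+3}\Big]^2\le\mathbb E\Big[\frac2{\lambda+1}\Big]\,\mathbb E\Big[\frac{8(\lambda+1)}{(\lambda+3)^2}\Big]\le\mathbb E\Big[\frac2{\lambda+1}\Big]\Big(1-\frac v9\Big).$$

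Thus $V_+\le V-v/9+C\delta$, and (21) gives

$$\sum_{j\ge k_1}v_j\le CK. \tag{23}$$

*Step 3: the contraction factor.* Put

$$N=\langle g,(I+B)^{-1}g\rangle=\frac{q(1+\bar w)}2,\qquad\rho=\frac{1+\bar w}{1-\bar w},\qquad\chi=\frac{\theta(1)N_+}{N}.$$

Since $\theta(1)=(1-\bar w)/2$, the Sherman–Morrison formula gives $\langle g,(I+B^\circ)^{-1}g\rangle=N/\theta(1)=q\rho$. The vector $u$ is an eigenvector of $I+B^\circ$ with eigenvalue one. Therefore $\beta\le\rho$ and

$$\|g+s\|^2_{(I+B^\circ)^{-1}}=q(\rho-\beta)+(1-\gamma)^2q\beta .$$

We also have $B_+\succeq B^\circ$ and $\|g_+-(g+s)\|^2\le9\delta^2q\beta$. It follows that

$$\chi\le2\big[(1-\beta/\rho)+(1-\gamma)^2+9\delta^2\big]\le12. \tag{24}$$

Let $z$ be the orthogonal projection of $d$ onto the eigenspaces of $B$ with $\lambda<1/2$, and let $\varphi=\|z\|^2/\|d\|^2$. We claim that

$$\chi\le C(v+\varphi+\delta). \tag{25}$$

By (24), we may assume that $v+\varphi$ is below a small constant. For all $\lambda>0$, we have $|\lambda^{-1}\mathbf 1_{\lambda\ge1/2}-(1-2w)|\le27w^2$. Averaging gives $(1-\varphi)/\beta=1-2\bar w+O(v)$. Since $\bar w^2\le v$,

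$$1/\beta=1-2\bar w+O(v+\varphi),\qquad\rho=1+2\bar w+O(v).$$

Thus $\rho/\beta=1+O(v+\varphi)$. Moreover, (22) applies, so $(1-\gamma)^2=O(v+\varphi)$. Substitution into (24) proves (25).

*Step 4: removal of the small eigenvalues.* We show that

$$\chi\le C(v+v_++\delta). \tag{26}$$

By (24), we may assume that $v,v_+\le1/4$. Then $\rho\le3$ and $q_+\le4N_+=4\chi q\rho\le12\chi q$.

Let $\zeta=\mathbb E[\mathbf 1_{\lambda<1/2}]\le9v$. The vector $z$ from Step 3 satisfies $\langle g,z\rangle=\|z\|_B^2=q\zeta$. Hence (7) gives

$$\omega(z)\le\zeta+\sqrt{12\chi\zeta}.$$

Write $y=-\alpha(d+h)$ with $\|h\|\le\delta\|d\|$. Then $\omega(z)=(\|z\|^2+\langle h,z\rangle)/(\|d\|^2+\langle h,d\rangle)$, so

$$\varphi\le\delta+2\max\{\omega(z),0\}\le C\big(\delta+v+\sqrt{\chi v}\big).$$

By (25), $\chi\le C(v+\delta+\sqrt{\chi v})$. This implies $\chi\le C(v+\delta)$ and proves (26).

*Step 5: summation.* The quantity $Y=N\det(I+B)$ satisfies $\|g\|^2\le Y\le\|g\|^2\det(I+B)$. By (6) and $\|y\|^2\le(1+\delta)\langle s,y\rangle$, we have $Y_+\le3\chi Y$. By (21), (23) and (26), $\sum_{j=k_1}^{k-1}\chi_j\le CK$.

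In the present coordinates, $I/\kappa\preceq\nabla^2f\preceq\kappa I$. Hence $\Delta_k\le\kappa\|g_k\|^2/2$ and $\|g_{k_1}\|^2\le2\kappa\Delta_0$. The inequality of arithmetic and geometric means now gives, for $m=k-k_1\ge1$,

$$\Delta_k\le e^{C_1K}(C_1K/m)^m\Delta_0,$$

where $C_1$ depends only on $c_1,c_2$ and is chosen so that $k_1\le C_1K$.

If $k\ge2C_1K$, then $m\ge k/2$, $e^{C_1K}\le e^{k/2}$ and $(k/(2C_1K))^{k_1}\le e^{k/2}$. Therefore $\Delta_k\le(2eC_1K/k)^k\Delta_0$. For smaller $k$, this inequality follows from $\Delta_k\le\Delta_0$. □

For $B_0\preceq P$, the determinant term in (20) is at most $n$, so the superlinear estimate is also independent of the background. Taking $P=LI$ gives $K=O(n\ln2\kappa_E+\kappa_E\ln(2+M^2\Delta_0))$ for every $B_0\preceq LI$.

## 7. Lower Bounds for the Learning Period

We now show that, for fixed $\kappa$, both parts of $K_0$ in Theorem 1 are needed. The first statement below is a classical fact about conjugate directions, and we include its short proof because the second statement builds on it. The construction mixes exact and inexact steps, as in Section 6 of [2].

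**Theorem 3.** *Let $n\ge2$, $c_2>0$ and $f(x)=\|x\|^2/2$, so that $P=I$ and $\kappa=1$. There are $x_0$ and $J\succ0$ such that the following hold for $B_0=bJ^{-1}$.*

1. *For every $b>0$, exact descent gives $\Delta_{n-1}>\Delta_0/2$.*
2. *For all sufficiently large $b$, there are steps satisfying (3) such that $\Delta_k>\Delta_0/2$ whenever*

$$k\le\frac{\ln\det(I+B_0)}{7\ln(1/c_2)}.$$

**Proof of Theorem 3.** Let $H=B^{-1}$, $u=Hx/\|Hx\|$ and $W(u)=I-uu^T$. For this function, the iteration takes the form (see Section 4 of [2])

$$x_+=x-\gamma\langle x,u\rangle u,\qquad H_+=W(u)HW(u)+uu^T .$$

Both $\gamma=1$ and $\gamma=1-c_2$ satisfy (3).

Suppose that $H=\Pi_Q+J/b$, where $\Pi_Q$ is the orthogonal projector onto a subspace $Q$, $J\succeq0$, $JQ=0$ and $x\perp Q$. An exact step preserves this form. It adds $u=Jx/\|Jx\|$ to $Q$ and replaces $(x,J)$ by

$$\Phi(x,J)=\big(W(u)x,\;W(u)JW(u)\big).$$

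The map $\Phi$ does not depend on $b$ and is continuous where $Jx\ne0$.

*Statement 1.* We construct the initial pair backwards. Let $x'\neq0$ lie in a subspace $S$, and let $J'$ be positive definite on $S$ and zero on $S^\perp$. Take a unit vector $u\perp S$, and put $\epsilon=(2n)^{-1/2}$ and $p=-J'x'/\epsilon$. Define

$$x=x'+\epsilon u,\qquad J=J'+pu^T+up^T+a\,uu^T,$$

where $a$ is so large that $J$ is positive definite on $S+\mathbb Ru$. Then $Jx$ is a nonzero multiple of $u$, so $\Phi(x,J)=(x',J')$.

Start from a unit vector in a one-dimensional subspace and repeat this extension $n-1$ times. We obtain $(x_0,J)$ with $\|x_0\|^2<3/2$ such that $n-1$ exact steps end at a unit vector. Thus $\Delta_{n-1}>2\Delta_0/3$.

*Statement 2.* Put $m=\lfloor\ln b/(3\ln(1/c_2))\rfloor$, so that $c_2^m\ge b^{-1/3}$. A *phase* consists of $m$ steps with $\gamma=1-c_2$, followed by one exact step. We show that, as $b\to\infty$, a whole phase acts like one exact step.

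Let a phase start in the form above, with $(x,J)\to(\bar x,\bar J)$ and $\bar J\bar x\ne0$. All its steps are orthogonal to $Q$. After its $i$-th step, whose direction is $u_i$, we can write

$$H=\Pi_Q+u_iu_i^T+J_i/b,\qquad x=t_iu_i+z_i,\qquad J_iu_i=0,\quad z_i\perp u_i .$$

Here $(z_1,J_1)\to\Phi(\bar x,\bar J)$, and $t_1$ has a positive limit. With $h_i=J_iz_i/(bt_i)$, the next step gives

$$u_{i+1}=\frac{u_i+h_i}{\sqrt{1+\|h_i\|^2}},\qquad t_{i+1}=(1-\gamma)\frac{t_i+\langle h_i,z_i\rangle}{\sqrt{1+\|h_i\|^2}},$$

$$z_{i+1}=W(u_{i+1})(t_iu_i+z_i),\qquad J_{i+1}=W(u_{i+1})(J_i+b\,u_iu_i^T)W(u_{i+1}).$$

Suppose that $i\le m$, $\|J_i\|\le\|\bar J\|+1$ and $t_i\ge t_1c_2^{i-1}/2$. Then $\langle h_i,z_i\rangle\ge0$ and $\|h_i\|=O(b^{-2/3})$, uniformly in $i$. Since $\|W(u_{i+1})u_i\|\le\|h_i\|$,

$$\|z_{i+1}-z_i\|+\|J_{i+1}-J_i\|=O\big(\|h_i\|+b\|h_i\|^2\big)=O(b^{-1/3}).$$

For $i<m$, we also have $t_{i+1}\ge c_2t_i(1-O(b^{-4/3}))$. Because $m=O(\ln b)$, induction shows that the assumed bounds hold for all $i\le m$ when $b$ is large. The final exact step gives $t_{m+1}=0$. The phase therefore ends in the original form, with $Q$ enlarged by $u_{m+1}$ and $(z_{m+1},J_{m+1})\to\Phi(\bar x,\bar J)$.

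After $n-1$ phases, the relative error tends to its value in Statement 1, which exceeds $2/3$. These phases contain at least $(n-1)\ln b/(3\ln(1/c_2))$ iterations. Since $\ln\det(I+B_0)=n\ln b+O(1)$ and $(n-1)/(3n)\ge1/6$, Statement 2 follows. □

## 8. Conclusions

On strongly convex functions with a Lipschitz gradient, the BFGS method with Wolfe steps removes a linear background much faster than the trace and determinant estimates indicate. Underestimated curvature costs at most $O(n\ln2\kappa)$ iterations, however severe the underestimation is. Overestimated curvature costs a logarithm for each eigenvalue, and for fixed $\kappa$ this order cannot be improved in the worst case. With a sufficiently large initial inverse matrix, the linear estimate is independent of the background. Under Assumption 2, so is the superlinear estimate.

We have not determined whether the factor $\ln2\kappa$ in (1), or the factor $\kappa$ in front of the sum of logarithms, is necessary. The analysis also assumes exact arithmetic, and rounding errors may limit how large the initial inverse matrix can usefully be.
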